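\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rema}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\e}{{\rm e}}
\newcommand{\cl}[1]{{\mathcal #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Convergence in law and Large Deviations of Gaussian polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baldi proved that Gaussian r.v.'s converging in law in a separable Banach space have, at every speed, the same Large Deviations as their limit. We extend this to Gaussian polynomials (Wiener chaos) of bounded degree. Under the scaling given by the degree, the statement remains true at every speed. If the limit has lighter tails, as in central limit theorems, we give a necessary and sufficient condition on the speed. Applications include the exact range of moderate deviations in the fourth moment theorem.
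\end{abstract}

\section{Introduction}
Let $E$ be a real separable Banach space with norm $|\cdot|$, and let $(X_n)_n$ be $E$-valued r.v.'s converging in law to $X$. We ask for which speed functions $g$, that is, positive sequences tending to $+\infty$, the rescaled r.v.'s $X_n$ satisfy the same Large Deviation Principle (LDP) as the rescaled limit.

For Gaussian r.v.'s every speed will do. Baldi \cite[Theorem 1.1]{baldi} proves that $(g_n^{-1/2}X_n)_n$ always obeys the classical LDP of $(g_n^{-1/2}X)_n$ (see \cite{dv}). His main step, \cite[Theorem 2.3]{baldi}, turns tightness into exponential tightness. Varying Gaussian laws had been studied earlier by Chevet \cite{chevet}, and Arcones \cite{arcones} gave necessary and sufficient conditions for the LDP of a sequence of Gaussian processes.

Less is known for polynomials in Gaussian variables. The LDP for a fixed Wiener chaos is due to Borell \cite{borell78} and Ledoux \cite{ledoux}. Hairer and Weber \cite[\S3]{hw} treat sequences that converge in $L^2$ on one Wiener space. Convergence in law is much weaker: a sequence in a chaos of high order may, for instance, have a Gaussian limit \cite{np}. For real r.v.'s in that situation, moderate deviations were obtained under sufficient conditions on the speed by Schulte and Th\"ale \cite{st}, and in the form of relative error estimates also by Fang and Koike \cite{fk}.

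We answer the question for all Gaussian polynomials of bounded degree, whatever the space and the limit law. Fix $d\ge1$. An \emph{elementary polynomial} is a r.v.\ $F(\xi)$, where $\xi$ is a standard Gaussian vector of some $\R^m$ and $F$ is a polynomial in $m$ variables, of degree at most $d$, with coefficients in $E$. We denote by $\cl P_d(E)$ the class of all limits in law of elementary polynomials. It is closed under convergence in law and contains the $E$-valued Wiener chaoses of order at most $d$, homogeneous or not. The class $\cl P_1(E)$ consists of the Gaussian r.v.'s.

Write $\|X\|_p=\E[|X|^p]^{1/p}$. We shall see that every $X\in\cl P_d(E)$ has an \emph{order} $\kappa(X)\in\{0,\dots,d\}$. It is $0$ for constants, and otherwise it is the positive integer such that $\|X\|_p$ grows like $p^{\kappa(X)/2}$. For every integer $k$ with $\max(1,\kappa(X))\le k\le d$, the family $t^{-k/2}X$ satisfies, as $t\to\infty$, a LDP with speed $t$ and rate function
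\begin{equation}\label{rate}
I(x)=\tfrac12\,q_K(x)^{2/k},\qquad q_K(x)=\inf\{\lambda>0;\ x\in\lambda K\}
\end{equation}
(Corollary \ref{fixed}). Here $K=K_k(X)$ is compact and \emph{star-shaped}: it is nonempty and $\lambda K\subset K$ for $0\le\lambda\le1$. It differs from $\{0\}$ exactly when $k=\kappa(X)$. If $X$ is Gaussian, $K_1(X)$ is the unit ball of the reproducing kernel Hilbert space of $X-\E[X]$. For a Wiener chaos, $I$ is the rate function computed in \cite{ledoux,hw}.

\begin{theorem}\label{main}
Let $(X_n)_n\subset\cl P_d(E)$ converge in law to $X$. Let $k$ be an integer with $\max(1,\kappa(X))\le k\le d$, and let $I$ be given by \eqref{rate} with $K=K_k(X)$. For every speed function $g$ the following are equivalent.
\begin{itemize}
\item[a)] The sequence $(g_n^{-k/2}X_n)_n$ satisfies the LDP with speed $g$ and rate function $I$.
\item[b)] There exist $p_n\ge2$ such that $p_n/g_n\to\infty$ and $\sup_n p_n^{-k/2}\|X_n\|_{p_n}<\infty$.
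\end{itemize}
If $k=d$, they hold for every speed function. If $k=\kappa(X)$, they hold if and only if $g_n/\gamma_n\to0$, where the critical speed
\[
\gamma_n=\sup_{p\ge2}\frac{p^{k+1}}{\|X_n\|_p^2}\in(0,+\infty]
\]
tends to $+\infty$.
\end{theorem}

Baldi's theorem is the case $d=k=1$. The case $k=d$ replaces convergence in $L^2$ by convergence in law. When $k<d$, the theorem upgrades a limit theorem to a LDP by means of a single moment, known only up to a constant factor, and no admissible speed is missed.

The classical proofs translate the Gaussian measure by deterministic Cameron--Martin vectors. These do not account for the Large Deviations when $k<d$. We translate instead by adapted drifts, using the variational formula of Bou\'e and Dupuis. The translated r.v.\ is a polynomial in the size of the drift. As long as one of its monomials dominates, the variational problem is almost independent of the speed. We can therefore replace $g_n$ by a large constant, and at a constant speed convergence in law is enough.

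In \S\ref{s-et} we estimate moments and show that tightness implies exponential tightness. Theorem \ref{main} is proved in \S\ref{s-ld}. In \S\ref{s-gen} we give necessary and sufficient conditions for sequences that need not even be tight, and \S\ref{s-ex} contains the applications.

\section{Exponential tightness of families of polynomials}\label{s-et}
Until \S\ref{s-ex}, $C$ denotes a positive constant that depends only on $d$ and may change from line to line. For a r.v.\ $X$ with finite moments we set
\[
a_j(X)=\inf_{p\ge2}p^{-j/2}\|X\|_p,\qquad j=0,1,2,\dots
\]
Then $a_j(X)\le\|X\|_2$, and $j\mapsto\log a_j(X)$ is concave, being an infimum of affine functions.

Let $B$ be an $m$-dimensional Brownian motion on $[0,1]$. For a progressively measurable $\R^m$-valued process $u$ we write
\[
\bar u=\int_0^1u_s\,ds,\qquad [u]=\Bigl(\int_0^1|u_s|^2\,ds\Bigr)^{1/2},
\]
and we call $u$ a \emph{control} if $[u]$ is square integrable.

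\begin{theorem}[\cite{bd}]\label{BD}
For every bounded Borel function $f:\R^m\to\R$,
\[
-\log\E[\e^{-f(B_1)}]=\inf_u\E\bigl[f(B_1+\bar u)+\tfrac12[u]^2\bigr],
\]
the infimum being taken over all controls.
\end{theorem}

Let $\cl U_R$ be the set of controls with $[u]\le R$ a.s. As in \cite{bud}, we reduce to such controls by stopping. If $u^R$ is obtained by setting $u_s$ to $0$ once $\int_0^s|u_r|^2dr>R^2$, then $[u^R]\le\min([u],R)$, and $u^R=u$ on the event $\{[u]\le R\}$.

We realize elementary polynomials as $X=F(B_1)$. For a control $u$, we define $E$-valued r.v.'s $A_j(u)$ by
\begin{equation}\label{expand}
F(B_1+\lambda\bar u)=\sum_{j=0}^d\lambda^jA_j(u),\qquad\lambda\in\R .
\end{equation}

\begin{lem}\label{coef}
If $u\in\cl U_R$, then $\E[|A_j(u)|]\le CR^ja_j(X)$ for $0\le j\le d$.
\end{lem}

\begin{proof}
Since $A_j(u)=R^jA_j(u/R)$, we may take $R=1$. Let $p\ge2$, $0\le\lambda\le\sqrt p$ and
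\[
M=\exp\Bigl(-\lambda\int_0^1u_s\,dB_s-\tfrac12\lambda^2[u]^2\Bigr).
\]
By Girsanov's theorem $\E[M|F(B_1+\lambda\bar u)|^p]=\|X\|_p^p$. Put $\beta=1/(p-1)$. The r.v.\ $M^{-\beta}$ is the terminal value of an exponential martingale multiplied by $\exp(\frac12\beta(1+\beta)\lambda^2[u]^2)$. Hence $\E[M^{-\beta}]\le\exp(\frac12\beta(1+\beta)\lambda^2)$, and H\"older's inequality gives
\[
\E[|F(B_1+\lambda\bar u)|]\le\|X\|_p\,\E[M^{-\beta}]^{1/(1+\beta)}
\le\e^{\beta\lambda^2/2}\|X\|_p\le\e\,\|X\|_p .
\]
By Lagrange interpolation in \eqref{expand}, $p^{j/2}A_j(u)$ is a linear combination of the r.v.'s $F(B_1+\frac id\sqrt p\,\bar u)$, $0\le i\le d$, whose coefficients depend only on $d$ and $j$. Thus $\E[|A_j(u)|]\le Cp^{-j/2}\|X\|_p$, and we take the infimum over $p$.
\end{proof}

That the moments of a chaos behave like a polynomial in $\sqrt p$ goes back to Borell \cite{borell84} and to Arcones and Gin\'e \cite{ag}. We prove the version that we need.

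\begin{theorem}\label{moments}
Every $X\in\cl P_d(E)$ has finite moments and, for $p\ge2$,
\begin{gather}
\max_{0\le j\le d}a_j(X)p^{j/2}\le\|X\|_p\le C\sum_{j=0}^da_j(X)p^{j/2},\label{mom}\\
\P\bigl(|X|\ge\tfrac12\|X\|_p\bigr)\ge\e^{-Cp}.\label{pz}
\end{gather}
If $(X_n)_n\subset\cl P_d(E)$ converges in law to $X$, then for all $p\ge2$ and $j\ge0$
\begin{equation}\label{usc}
\lim_{n\to\infty}\|X_n\|_p=\|X\|_p,\qquad\limsup_{n\to\infty}a_j(X_n)\le a_j(X).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality in \eqref{mom} holds by definition. Suppose first that $X=F(B_1)$ is elementary, and let $\psi(p)=\sum_{j\le d}a_j(X)p^{j/2}$. Let $p,r>0$ be such that $\P(|X|>r)\ge\e^{-p}$. Theorem \ref{BD} with $f=8p\,1_{\{|F|\le r\}}$ provides a control $u$ such that
\[
8p\,\P\bigl(|F(B_1+\bar u)|\le r\bigr)+\tfrac12\E\bigl[[u]^2\bigr]\le2p .
\]
Each of the events $\{|F(B_1+\bar u)|\le r\}$ and $\{[u]>4\sqrt p\}$ then has probability at most $\frac14$. Lemma \ref{coef}, applied to $v=u^{4\sqrt p}$, yields
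\[
r/2\le\E[|F(B_1+\bar v)|]\le C\psi(p).
\]
It follows that $\P(|X|>C\psi(p))\le\e^{-p}$ for all $p>0$. So $|X|$ is stochastically dominated by $C\psi(\tau)$, where $\tau$ is exponential of mean $1$. As $\|\tau^{j/2}\|_p\le Cp^{j/2}$, we obtain \eqref{mom}.

From \eqref{mom} we get $\|X\|_{p'}\le C(p'/p)^{d/2}\|X\|_p$ for $p'\ge p\ge2$. The Paley--Zygmund inequality for $|X|^p$, with $p'=2p$, gives \eqref{pz}. By \eqref{pz} with $p=2$, a sequence of elementary polynomials that converges in law is bounded in $L^2$, hence in every $L^p$. Uniform integrability gives the first relation in \eqref{usc} for such a sequence, and the second follows from the first.

We can now pass to the limit in \eqref{mom}, which therefore holds on the whole of $\cl P_d(E)$. The previous paragraph then applies to $\cl P_d(E)$ as well.
\end{proof}

By \eqref{mom}, $a_j(X)=0$ for $j>d$. We define the order $\kappa(X)$ as the largest $j$ such that $a_j(X)>0$, with $\kappa(0)=0$. For $X\ne0$, the ratio $p^{-\kappa(X)/2}\|X\|_p$ stays between two positive constants for $p\ge2$.

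The next result reduces to \cite[Theorem 2.3]{baldi} when $d=k=1$. Its assumption on the orders is void when $k=d$.

\begin{theorem}\label{et}
Let $(X_\alpha)_\alpha\subset\cl P_d(E)$ be a tight family with $\kappa(X_\alpha)\le k\le d$ for all $\alpha$. There exists a compact set $D\subset E$ such that
\[
\P(X_\alpha\notin p^{k/2}D)\le\e^{-p}\qquad\text{for all $\alpha$ and all $p\ge2$.}
\]
In particular, for every speed function $g$, the sequences $(g_n^{-k/2}X_\alpha)_n$ are exponentially tight at speed $g$, uniformly in $\alpha$.
\end{theorem}

\begin{proof}
Choose a compact, convex, symmetric set $D_0$ with $\P(X_\alpha\notin D_0)<\e^{-2C}$ for all $\alpha$, where $C$ is the constant in \eqref{pz}. By the Hahn--Banach theorem and separability, $q_{D_0}=\sup_i|\langle\theta_i,\cdot\rangle|$ for some sequence $(\theta_i)_i\subset E'$.

The r.v.\ $Y=(\langle\theta_i,X_\alpha\rangle)_{i\le m}$ belongs to $\cl P_d(\ell_\infty^m)$, has order at most $k$, and satisfies $\P(|Y|>1)<\e^{-2C}$. Hence $\|Y\|_2\le2$ by \eqref{pz}. By \eqref{mom}, $\|Y\|_p\le C_1p^{k/2}$ with $C_1$ depending only on $d$. Letting $m\to\infty$ we find $\|q_{D_0}(X_\alpha)\|_p\le C_1p^{k/2}$, and Markov's inequality gives the claim with $D=\e C_1D_0$. For the last assertion take $p=Rg_n$, with $R$ so large that $R\inf_ng_n\ge2$.
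\end{proof}

\section{Large Deviations}\label{s-ld}
A rate function is \emph{good} if its level sets are compact. We use the theorems of Varadhan and Bryc in the following form.

\begin{theorem}[{\cite[\S1.2]{de}, \cite[\S\S4.3--4.4]{dz}}]\label{laplace}
Let $(Y_n)_n$ be $E$-valued r.v.'s, $g$ a speed function and $L_n(\varphi)=-g_n^{-1}\log\E[\e^{-g_n\varphi(Y_n)}]$.
\begin{itemize}
\item[a)] Let $I$ be a good rate function. The LDP with speed $g$ and rate function $I$ holds if and only if $L_n(\varphi)\to\inf_E(\varphi+I)$ for every bounded Lipschitz $\varphi:E\to\R$.
\item[b)] If $(Y_n)_n$ is exponentially tight at speed $g$ and $L_n(\varphi)$ converges for every such $\varphi$, then the LDP holds with some good rate function.
\end{itemize}
The same is true for families indexed by a real parameter.
\end{theorem}

Fix an integer $0\le k\le d$. For $X\in\cl P_d(E)$ and $t>0$ let
\[
V_t(X,\varphi)=-\frac1t\log\E\bigl[\e^{-t\varphi(t^{-k/2}X)}\bigr],\qquad
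\eps_t(X)=\sum_{0\le j\le d,\ j\ne k}a_j(X)\,t^{(j-k)/2}.
\]
Everything that follows rests on the next estimate, which compares two arbitrary speeds.

\begin{theorem}\label{change}
Let $X\in\cl P_d(E)$, and let $\varphi:E\to\R$ be $\ell$-Lipschitz with $\sup\varphi-\inf\varphi\le b$. For all $s,t>0$ and $R\ge1$,
\begin{equation}\label{key}
|V_t(X,\varphi)-V_s(X,\varphi)|\le\frac{2b^2}{R^2}+C\ell R^d\bigl(\eps_t(X)+\eps_s(X)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
The left-hand side is continuous under convergence in law. By \eqref{usc}, we may therefore assume that $X=F(B_1)$ is elementary. We may also assume that $0\le\varphi\le b$. Theorem \ref{BD}, with $u$ replaced by $\sqrt t\,u$, reads
\[
V_t(X,\varphi)=\inf_u\E\Bigl[\varphi\bigl(t^{-k/2}F(B_1+\sqrt t\,\bar u)\bigr)+\tfrac12[u]^2\Bigr].
\]
Let $V_t^R$ be the same infimum restricted to $\cl U_R$. The control $0$ costs at most $b$, so in the unrestricted infimum only controls with $\E[[u]^2]\le2b$ matter. Replacing such a control by $u^R$ increases its cost by at most $b\,\P([u]>R)\le2b^2/R^2$. Thus
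\begin{equation}\label{trunc}
0\le V_t^R-V_t(X,\varphi)\le2b^2/R^2 .
\end{equation}
For $u\in\cl U_R$, \eqref{expand} and Lemma \ref{coef} give
\begin{equation}\label{mono}
\E\bigl[|t^{-k/2}F(B_1+\sqrt t\,\bar u)-A_k(u)|\bigr]\le CR^d\eps_t(X).
\end{equation}
Hence $V_t^R$ is within $C\ell R^d\eps_t(X)$ of the number
\[
\inf_{u\in\cl U_R}\E\bigl[\varphi(A_k(u))+\tfrac12[u]^2\bigr],
\]
which does not depend on $t$. This fact and \eqref{trunc}, used at $s$ and at $t$, prove \eqref{key}.
\end{proof}

\begin{cor}\label{fixed}
Let $X\in\cl P_d(E)$. If $\kappa(X)=0$, then $X$ is a.s.\ constant. If $\max(1,\kappa(X))\le k\le d$, then $t^{-k/2}X$ satisfies, as $t\to\infty$, the LDP with speed $t$ and rate function \eqref{rate}, for a compact star-shaped set $K=K_k(X)$. Moreover $K\ne\{0\}$ if and only if $k=\kappa(X)$.
\end{cor}

\begin{proof}
If $\kappa(X)=0$, take $k=0$. Then $\eps_t(X)=0$, and letting $R\to\infty$ in \eqref{key} shows that $V_t(X,\varphi)$ does not depend on $t$. Its limits at $0$ and at $\infty$ are the mean and the essential infimum of $\varphi(X)$. So $\varphi(X)$ is a.s.\ constant for every bounded Lipschitz $\varphi$, and $X$ is a.s.\ constant.

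Let now $k\ge\max(1,\kappa(X))$, so that $\eps_t(X)\to0$ as $t\to\infty$. Letting $s,t\to\infty$ and then $R\to\infty$ in \eqref{key}, we see that $V_t(X,\varphi)$ converges. By Theorems \ref{et} and \ref{laplace}~b), the LDP holds with a good rate function $I$.

We have $I(0)=0$, because $t^{-k/2}X\to0$. Replacing $t$ by $\lambda^2t$ and using the uniqueness of the rate function, we get $I(\lambda^kx)=\lambda^2I(x)$ for $\lambda>0$. This gives \eqref{rate} with $K=\{I\le\frac12\}$.

If $k=\kappa(X)$, then $\P(|t^{-k/2}X|\ge\frac12a_k(X))\ge\e^{-Ct}$ for $t\ge2$ by \eqref{pz}. So $I$ is finite at some $x\ne0$, and $K\ne\{0\}$. If $k>\kappa(X)$, then $\|t^{-k/2}X\|_t\to0$. Markov's inequality gives $t^{-1}\log\P(|t^{-k/2}X|>\delta)\to-\infty$ for every $\delta>0$, whence $K=\{0\}$.
\end{proof}

The next lemma shows that the error term of \eqref{key} must vanish whenever a LDP of the form \eqref{rate} holds. It does not assume convergence in law.

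\begin{lem}\label{nec}
Let $(X_n)_n\subset\cl P_d(E)$ and $1\le k\le d$, and let $K$ be compact and star-shaped. Assume that $(g_n^{-k/2}X_n)_n$ satisfies the LDP with speed $g$ and rate function \eqref{rate}. Then $\eps_{g_n}(X_n)\to0$.

If moreover $K\ne\{0\}$, then a speed function $h$ satisfies $\eps_{h_n}(X_n)\to0$ if and only if
\begin{equation}\label{window}
a_{k-1}(X_n)^2/h_n\to0\qquad\text{and}\qquad h_n\,a_{k+1}(X_n)^2\to0 .
\end{equation}
\end{lem}

\begin{proof}
Choose $r>0$ with $K\subset\{|x|\le r\}$, so that $I(x)\ge\frac12(|x|/r)^{2/k}$. Let $0\le j\le d$ and $c>0$, and suppose that $a_j(X_n)g_n^{(j-k)/2}\ge c$ for infinitely many $n$. Fix $L>0$. For these $n$, as soon as $Lg_n\ge2$, \eqref{mom} and \eqref{pz} with $p=Lg_n$ give
\[
\P\bigl(|g_n^{-k/2}X_n|\ge\tfrac c2L^{j/2}\bigr)\ge\e^{-CLg_n}.
\]
Comparing with the Large Deviation upper bound, we obtain
\begin{equation}\label{contra}
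\frac12\Bigl(\frac c{2r}\Bigr)^{2/k}L^{j/k}\le CL\qquad\text{for every }L>0.
\end{equation}
This is impossible if $j\ne k$, which proves the first assertion. For $j=k$, \eqref{contra} shows that $a_k(X_n)$ is bounded.

Let $K\ne\{0\}$. If $a_k(X_n)\to0$ along a subsequence, then $\|g_n^{-k/2}X_n\|_{g_n}\to0$ along it, by \eqref{mom}. Markov's inequality then contradicts the lower bound for an open set $\{|x|>\delta\}$ that meets $K$. Hence $\liminf_na_k(X_n)>0$. By the concavity of $j\mapsto\log a_j$, for large $n$ and all $i\ge1$ with $k\pm i\ge0$,
\[
a_{k\pm i}(X_n)\,h_n^{\pm i/2}\le a_k(X_n)\Bigl(\frac{a_{k\pm1}(X_n)\,h_n^{\pm1/2}}{a_k(X_n)}\Bigr)^i .
\]
So \eqref{window} implies $\eps_{h_n}(X_n)\to0$. The converse is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We show that a) and b) are both equivalent to
\begin{equation}\label{cond}
\eps_{g_n}(X_n)\to0 .
\end{equation}
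By \eqref{usc} all the sequences $(a_j(X_n))_n$ are bounded. Hence the terms of $\eps_{g_n}(X_n)$ with $j<k$ always tend to $0$. In particular \eqref{cond} is automatic when $k=d$.

Lemma \ref{nec} shows that a) implies \eqref{cond}. Conversely, assume \eqref{cond} and let $\varphi$ be as in Theorem \ref{change}. For fixed $s$ we have $V_s(X_n,\varphi)\to V_s(X,\varphi)$. Applying \eqref{key} to $X_n$ with $t=g_n$, and using \eqref{usc}, we get
\[
\limsup_{n\to\infty}|V_{g_n}(X_n,\varphi)-V_s(X,\varphi)|\le\frac{2b^2}{R^2}+C\ell R^d\eps_s(X).
\]
As $s\to\infty$, $\eps_s(X)\to0$, and $V_s(X,\varphi)\to\inf(\varphi+I)$ by Corollary \ref{fixed}. Letting then $R\to\infty$, we find $V_{g_n}(X_n,\varphi)\to\inf(\varphi+I)$. Now a) follows from Theorem \ref{laplace}~a).

If b) holds, then for $j>k$
\[
a_j(X_n)\,g_n^{(j-k)/2}\le p_n^{-k/2}\|X_n\|_{p_n}\,(g_n/p_n)^{(j-k)/2}\to0,
\]
which gives \eqref{cond}. If \eqref{cond} holds, we can choose $p_n\ge2$ with $p_n/g_n\to\infty$ so slowly that $a_j(X_n)p_n^{(j-k)/2}$ stays bounded for $k<j\le d$. Then b) follows from \eqref{mom}.

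Finally let $k=\kappa(X)$, so that $K\ne\{0\}$. By \eqref{usc}, $a_j(X_n)\to0$ for every $j>k$. Hence $\gamma_n=a_{k+1}(X_n)^{-2}\to\infty$. Moreover \eqref{cond}, and with it a), holds for some slowly growing speed function. The second part of Lemma \ref{nec} therefore applies. It shows that, for an arbitrary $g$, \eqref{cond} is equivalent to $g_n/\gamma_n\to0$.
\end{proof}

\section{Large Deviations without convergence in law}\label{s-gen}
In this section $(X_n)_n$ is an arbitrary sequence in $\cl P_d(E)$, and $K$ is a compact star-shaped set. A nontrivial LDP of the form \eqref{rate} at one speed extends to an interval of speeds, whose ends can be read off the moments.

\begin{theorem}\label{interval}
Let $1\le k\le d$ and $K\ne\{0\}$. Assume that, for some speed function $g$, $(g_n^{-k/2}X_n)_n$ satisfies the LDP with speed $g$ and rate function \eqref{rate}. Let $h$ be another speed function. Then $(h_n^{-k/2}X_n)_n$ satisfies the LDP with speed $h$ and the same rate function if and only if \eqref{window} holds.
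\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{nec}. If \eqref{window} holds, the same lemma gives $\eps_{g_n}(X_n)\to0$ and $\eps_{h_n}(X_n)\to0$. By \eqref{key}, $V_{g_n}(X_n,\varphi)-V_{h_n}(X_n,\varphi)\to0$ for every bounded Lipschitz $\varphi$, and we conclude by Theorem \ref{laplace}~a).
\end{proof}

For $k=d$ no initial LDP is needed. When $d=1$, the conditions below say that $\|X_n\|_2=o(\sqrt{g_n})$ and that the unit balls of the reproducing kernel spaces converge. That case is a criterion of the kind obtained by Arcones \cite{arcones}.

\begin{theorem}\label{haus}
The sequence $(g_n^{-d/2}X_n)_n$ satisfies the LDP with speed $g$ and rate function $I=\frac12q_K^{2/d}$ if and only if
\begin{itemize}
\item[i)] $a_j(X_n)=o(g_n^{(d-j)/2})$ for $0\le j<d$, and
\item[ii)] $K_d(X_n)\to K$ in the Hausdorff metric.
\end{itemize}
Condition i) holds whenever $\|X_n\|_2=o(\sqrt{g_n})$.
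\end{theorem}

\begin{proof}
The last assertion follows from $a_j(X_n)\le\|X_n\|_2$. Take $k=d$. Condition i) says that $\eps_{g_n}(X_n)\to0$. It is necessary by Lemma \ref{nec}, so we assume it.

Write $D_n=K_d(X_n)$ and $I_n=\frac12q_{D_n}^{2/d}$. Letting $s\to\infty$ in \eqref{key} for each $X_n$, we see that $V_{g_n}(X_n,\varphi)-\inf(\varphi+I_n)\to0$. By Theorem \ref{laplace}~a), the LDP is thus equivalent to
\begin{equation}\label{infs}
\inf(\varphi+I_n)\to\inf(\varphi+I)\qquad\text{for every bounded Lipschitz }\varphi .
\end{equation}
If $\sup\varphi-\inf\varphi\le b$, then
\[
\inf(\varphi+I)=\inf\bigl\{\varphi(\lambda^dx)+\tfrac12\lambda^2;\ x\in K,\ 0\le\lambda\le\sqrt{2b}\bigr\},
\]
and likewise for $I_n$ and $D_n$. Hence ii) implies \eqref{infs}.

Assume \eqref{infs}, and let $1<\lambda<\sqrt2$ and $\delta>0$. First take
\[
\varphi=\tfrac12\lambda^2\bigl(1-\delta^{-1}\dist(\cdot,\lambda^dK)\bigr)^+ .
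\]
Then $\inf(\varphi+I)\ge\frac12\lambda^2>\frac12$. Since $I_n\le\frac12$ on $D_n$, for large $n$ the function $\varphi$ does not vanish on $D_n$. Thus $D_n$ lies within distance $\delta$ of $\lambda^dK$.

Next let $x\in K$ and $\varphi=\min(1,\delta^{-1}|\cdot-x|)$. Then $\inf(\varphi+I)\le\frac12$, so for large $n$ there is $y_n$ with $\varphi(y_n)+I_n(y_n)<\frac12\lambda^2<1$. This gives $|y_n-x|<\delta$ and $\lambda^{-d}y_n\in D_n$.

Letting $\lambda\to1$ and $\delta\to0$, we obtain $\sup_{y\in D_n}\dist(y,K)\to0$ and $\dist(x,D_n)\to0$ for every $x\in K$. The latter convergence is uniform on the compact set $K$, and ii) follows.
\end{proof}

\section{Examples and concluding remarks}\label{s-ex}
Constants may now depend on the fixed parameters of each example. Let $W_q(f)$ be the multiple Wiener integral of a symmetric $f\in\cl H^{\otimes q}$, where $\cl H$ is a separable Hilbert space and $q\ge2$. Let $H_q$ be the monic Hermite polynomial of degree $q$. For $1\le j\le q$ put
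\[
b_j(f)=\sup\,\langle f,h_1\otimes\dots\otimes h_j\rangle ,
\]
the supremum being over positive integers $q_1+\dots+q_j=q$ and unit vectors $h_l\in\cl H^{\otimes q_l}$. Lata\l a's theorem (\cite{latala}, see \cite[Theorem 1.3]{aw} for general polynomials) states that, with $C$ depending only on $q$,
\begin{equation}\label{lat}
C^{-1}\sum_{j=1}^qb_j(f)p^{j/2}\le\|W_q(f)\|_p\le C\sum_{j=1}^qb_j(f)p^{j/2},\qquad p\ge2 .
\end{equation}

\begin{example}[The fourth moment theorem]
Let $X_n=W_q(f_n)$, with $\E[X_n^2]=1$ and $\E[X_n^4]\to3$. Then $X_n$ converges in law to $N(0,1)$ by \cite{np}. Theorem \ref{main} with $k=1$ and \eqref{lat} show that \emph{$(g_n^{-1/2}X_n)_n$ satisfies the LDP with speed $g$ and rate function $x^2/2$ if and only if}
\begin{equation}\label{fourth}
g_n^{j-1}\,b_j(f_n)^2\to0\qquad\text{for }j=2,\dots,q .
\end{equation}
This is the exact range of the moderate deviation principle studied in \cite{st}.

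For $j\ge2$ we have
\[
b_j(f_n)^2\le b_2(f_n)^2\le\max_{1\le r<q}\|f_n\otimes_rf_n\|\le C\bigl(\E[X_n^4]-3\bigr)^{1/2},
\]
where $\otimes_r$ denotes the contraction of order $r$. The second inequality bounds an operator norm by a Hilbert--Schmidt norm, and the third is from \cite{np}. Hence \eqref{fourth} holds as soon as
\begin{equation}\label{cum}
g_n^{2q-2}\bigl(\E[X_n^4]-3\bigr)\to0 .
\end{equation}
The exponent $2q-2$ is optimal. Indeed, let the $\xi_i$ be i.i.d.\ $N(0,1)$, and let $X_n$ be $n^{-1/4}H_q(\xi_0)+n^{-1/2}\sum_{i=1}^nH_q(\xi_i)$ divided by its standard deviation. Then $\E[X_n^4]-3$ is of order $1/n$ and $b_q(f_n)^2\ge C^{-1}n^{-1/2}$. For this sequence \eqref{fourth} implies \eqref{cum}.
\end{example}

\begin{example}[Paths of Hermite variations]
Let $1/q<\alpha<1$. Let $(\xi_i)_i$ be a centered stationary Gaussian sequence of variance $1$ whose covariance satisfies
\[
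C^{-1}(1+|i|)^{-\alpha}\le\rho(i)\le C(1+|i|)^{-\alpha}.
\]
The increments of a fractional Brownian motion of Hurst index $1-\alpha/2$ are an instance. Put $S_m=\sum_{i=1}^mH_q(\xi_i)$, and let $X_n\in\cl C([0,1],\R)$ be the polygonal line with $X_n(m/n)=S_m/\sqrt n$.

The sequence $X_n$ converges in law to $\sigma B$, where $B$ is a real Brownian motion and $\sigma^2=q!\sum_{i\in\mathbb Z}\rho(i)^q$. Indeed, the finite-dimensional laws converge by \cite{bm}, and tightness follows from $\|S_m\|_4\le C\|S_m\|_2\le C\sqrt m$. We claim that \emph{$(g_n^{-1/2}X_n)_n$ satisfies the LDP with speed $g$ and the Schilder rate function of $\sigma B$ if and only if}
\[
g_n=o(n^\theta),\qquad\text{where }\ \theta=\frac\beta{q-1},\quad\beta=\min(1,q\alpha-1).
\]

Write $S_m=W_q(f_m)$, with $f_m=\sum_{i=1}^me_i^{\otimes q}$ and $\langle e_i,e_l\rangle=\rho(i-l)$. We have $b_q(f_n)\ge\sum_{i\le n}\langle e_i,h\rangle^q$ for every unit vector $h$. The choice $h=e_1$ gives at least $1$. For $h$ proportional to $\sum_{i\le n}e_i$, Jensen's inequality gives at least $C^{-1}n^{1-q\alpha/2}$. Hence $\|X_n\|_p\ge C^{-1}p^{q/2}n^{-\beta/2}$ by \eqref{lat}. Condition b) of Theorem \ref{main} then forces $p_n=O(n^\theta)$, so $g_n=o(n^\theta)$ is necessary.

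For sufficiency it is enough to show that $\|X_n\|_p\le C\sqrt p$ for $p=2n^\theta$. We have $\|X_n\|_p\le n^{1/p-1/2}\max_{m\le n}\|S_m\|_p$, and $n^{1/p}$ is bounded. By \eqref{lat}, we need only prove
\begin{equation}\label{goal}
n^{(j-1)\theta}\,b_j(f_m)^2\le Cn\qquad\text{for }m\le n,\ 1\le j\le q .
\end{equation}
The case $j=1$ follows from $\sum_i\rho(i)^q<\infty$. Put $\Sigma(a)=\sum_{|i|<n}\rho(i)^a$. For $s\ge2$ with conjugate exponent $s'$, Young's inequality gives
\[
\Bigl\|\sum_{i\le n}c_ie_i^{\otimes r}\Bigr\|^2=\sum_{i,l\le n}c_ic_l\,\rho(i-l)^r\le\Sigma(rs/2)^{2/s}\,\|c\|_{\ell_{s'}}^2 .
\]
By duality, for every unit vector $h\in\cl H^{\otimes r}$,
\begin{equation}\label{young}
\bigl\|(\langle e_i^{\otimes r},h\rangle)_{i\le n}\bigr\|_{\ell_s}\le\Sigma(rs/2)^{1/s}.
\end{equation}
Let $j\ge2$ and $q_1\ge\dots\ge q_j$. We bound $T=\sum_{i\le m}\prod_{l\le j}\langle e_i^{\otimes q_l},h_l\rangle$ by H\"older's inequality, with exponents $s_l$, and \eqref{young}.

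If $q_1\le q/2$, take $s_l=q/q_l$. Then $T^2\le\Sigma(q/2)^2$. When $q\alpha\ne2$ this is at most $Cn^{1-\beta}$, as \eqref{goal} requires. When $q\alpha=2$ it is at most $C\log^2(2n)$, which suffices for $j<q$. If $q\alpha=2$ and $j=q$, then $q>2$, and we replace Young's inequality by
\[
\sum_{i,l}|c_ic_l|(1+|i-l|)^{-2/q}\le C\|c\|_{\ell_{q'}}^2
\]
(see \cite[Theorem 381]{hlp}), which gives $|T|\le C$.

If $q_1>q/2$, put $r=q-q_1$, so that $j-1\le r<q/2$. Take $s_1=2$ and $s_l=2r/q_l$ for $l\ge2$. Then
\[
T^2\le\Sigma(q-r)\,\Sigma(r)\le Cn^{1-\min(\beta,r\alpha)}\log^2(2n).
\]
Here $r<q-1$ and $\theta<\alpha$, so $(j-1)\theta\le r\theta<\min(\beta,r\alpha)$. This proves \eqref{goal} and the claim.
\end{example}

\begin{example}
At the end of \cite[\S2]{baldi} it is asked whether a Gaussian sequence must be tight if $(g_n^{-1/2}X_n)_n$ is exponentially tight for every speed function. It need not be. In $\ell_2$, let $X_n=n^{-1/2}(\xi_1,\dots,\xi_n,0,\dots)$ with $\xi_i$ i.i.d.\ $N(0,1)$. Every coordinate tends to $0$ while $|X_n|\to1$, so $(X_n)_n$ is not tight.

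On the other hand $\|X_n\|_2=1$, and $K_1(X_n)$ lies in the ball of radius $n^{-1/2}$. Theorem \ref{haus} with $K=\{0\}$ gives a LDP with a good rate function at every speed. In a Polish space this implies exponential tightness \cite[Exercise 4.1.10]{dz}.
\end{example}

\begin{rema}
In \cite{hw} different components are scaled with different exponents. Theorem \ref{main} extends to this setting. Let $X_n=(X_n^1,\dots,X_n^r)\in\cl P_d(E_1\times\dots\times E_r)$ converge in law to $X$, and let $\max(1,\kappa(X^i))\le k_i\le d$. Then $(t^{-k_i/2}X^i)_{i\le r}$ satisfies a LDP with a good rate function. Moreover $(g_n^{-k_i/2}X_n^i)_{i\le r}$ satisfies the same LDP at speed $g$ if and only if each component satisfies b) with $k=k_i$.

Indeed, summing \eqref{mono} over the components proves \eqref{key} for this scaling, with $\eps_t$ replaced by the sum of the corresponding quantities for the $X^i$. The family $(t^{-k_i/2}X^i)_{i\le r}$ is exponentially tight because its components are. The existence of the LDP in Corollary \ref{fixed} and the implication from \eqref{cond} to a) rely only on these two facts and on \eqref{usc}. Necessity follows by projecting on each component.
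\end{rema}

\begin{rema}
In Theorem \ref{main} with $k=\kappa(X)$, \eqref{mom} and \eqref{pz} give, when $g_n\ge2$,
\[
\P\bigl(|g_n^{-k/2}X_n|\ge\tfrac12\sqrt{g_n/\gamma_n}\bigr)\ge\e^{-Cg_n}.
\]
So if $g_n/\gamma_n$ is unbounded, even exponential tightness fails. If $g_n$ is of the order of $\gamma_n$, a LDP may hold with a different rate function. This happens for $X_n=n^{-1/2}\sum_{i\le n}(\xi_i^2-1)$, with $\xi_i$ i.i.d.\ $N(0,1)$ and $g_n=n$, where Cram\'er's theorem applies.
\end{rema}

\end{document}
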